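\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times,xspace,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\Senior}{\textsc{Senior-Backoff}\xspace}
\newcommand{\Framed}{\textsc{Framed-Backoff}\xspace}
\newcommand{\eps}{\varepsilon}

\title{How to Queue with Carrier Sensing:\\ Latency Bounds That Later Arrivals Cannot Break}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a first-in-first-out (FIFO) queue, a packet's wait does not depend on what arrives after it. We ask whether a backoff protocol can make a similar promise. Packets are anonymous, share one channel, and have no global clock. They listen in every slot, but learn only whether it was empty and whether their own broadcast succeeded. An adaptive adversary, which sees everything except the current coin flips, injects packets without limit and disrupts slots.

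For every fixed $\eps>0$, we give a protocol in which a packet that arrives to a backlog of $B$, and sees $D$ disrupted slots, leaves within $(1+\eps)D+O(B)$ slots after $O(1)$ broadcasts. Both bounds have exponential tails, and neither depends on later arrivals. Each packet stores two numbers. One is its broadcast probability. The other is its position in a noisy binary search over arrival times, which a newcomer can join without knowing the past.

A second protocol emulates a FIFO queue with service time $e+\eps$. The packets that arrive by any given slot leave no later than they would leave that queue, up to $O(1)$ slots per disruption and an $O(1)$ delay with an exponential tail. Under sustained overload, its throughput is almost surely at least $1/(e+\eps)-o(1)$ on all long prefixes, provided that arrivals grow subexponentially and a vanishing fraction of slots is disrupted.
\end{abstract}

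\section{Introduction}

A \defn{backoff protocol} lets processes take turns on a shared resource when nobody is available to keep a queue. Bender, Fineman, Gilbert, and Young~\cite{BFGY} showed that backoff can imitate one feature of a queue, its constant throughput, even when an adversary chooses the arrivals and disrupts the resource. Their protocol, \textsc{Re-Backoff}, puts no limit on the arrival rate. It copes with overload by means of a \emph{busy tone}, with which the processes being served ask newcomers to wait.

The busy tone is there to protect throughput, but it suggests a second feature of a queue: those in front are safe from those behind. \textsc{Re-Backoff} does not quite provide this. With one disruption, the adversary can merge a lone process into a later burst of any size (Appendix~\ref{app:examples}). This raises three questions.

\begin{itemize}[noitemsep]
\item \emph{Seniority:} Can the wait of a process be bounded in terms of the backlog it finds and the disruption it suffers, no matter what arrives later?
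\item \emph{Cost:} Must a process keep signaling in order to hold its place, or do a constant number of access attempts suffice?
\item \emph{Speed:} How fast a FIFO queue can be imitated in this way?
\end{itemize}

There is reason to expect a negative answer. A newcomer cannot tell at first whether the system is idle, so it must soon be willing to make an attempt. But the adversary can inject so many newcomers that \emph{any} positive attempt probability all but guarantees a collision. An old process therefore needs time slots in which everyone younger abstains with certainty, and it must obtain them while hardly ever revealing that it exists.

\paragraph{The goal: backoff that respects seniority.}
We show that such slots can be obtained with the feedback already assumed in~\cite{BFGY}. As in that paper, the resource is a \emph{channel}, the processes are \emph{packets}, and an access attempt is a \emph{broadcast}.

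\paragraph{Related work.}
See~\cite{survey} for a survey. We know of no earlier protocol for anonymous packets and adversarial disruption whose latency bound is independent of later arrivals.

\smallskip\noindent\emph{Throughput under adversarial arrivals.}
Work after~\cite{BFGY} has reduced the number of channel accesses~\cite{BKPY}, removed collision detection~\cite{BKKP}, and combined robustness with polylogarithmic listening~\cite{BFGKY}. Chang, Jin, and Pettie~\cite{CJP} reach utilization $1/e-\eps$ with ternary feedback, and tolerate disruption. The guarantees in~\cite{CJP,BKKP,BFGKY} compare elapsed time with the number of packets that have \emph{arrived}. They allow a system under overload to deliver nothing, and Appendix~\ref{app:examples} shows that this can happen.

\smallskip\noindent\emph{Latency.}
For adversarial wake-up times, latency has been bounded in terms of the total number of participants, including later ones~\cite{DKS,Cai}. Other bounds assume a fixed set of named stations with a limited injection rate~\cite{ACKR}, or stochastic arrivals~\cite{GMPS}.

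\smallskip\noindent\emph{First-come first-served access.}
Gallager's splitting algorithm~\cite{Gallager} and virtual-time CSMA~\cite{MK} sweep a common pointer through the arrival times. Stations track the pointer by following the channel even before they have a packet. When they cannot, a classical remedy is to serve the newest packets first~\cite{Humblet}. In black-burst contention~\cite{SK}, a station claims priority by occupying the channel for a time proportional to its wait. Our protocol also uses a pointer, but needs neither the earlier history nor long bursts.

\smallskip\noindent\emph{Techniques.}
We move the pointer by a variant of Horstein's probabilistic bisection~\cite{Horstein}, and analyze it by a weight argument of the kind used for searching with lies~\cite{RMKWS}. Reserving a little mass for each new slot resembles the fixed-share update of Herbster and Warmuth~\cite{HW}. Multiplicative updates of broadcast probabilities are standard~\cite{HvL,ARS,CJP}, and are already known to use few attempts~\cite{CJP}. Our main observation is that bisection over arrival times can be run consistently by packets that each see only a suffix of the feedback.

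\paragraph{Results.}
All results are for the model of Section~\ref{sec:model}: one channel, empty/full feedback, free listening, and an adaptive adversary that does not see the current coin flips. Let $A[r,t]$ and $D[r,t]$ be the numbers of arrivals and disrupted slots in the interval $[r,t]$. Fix $\eps\in(0,1)$. The protocols and the constant $C$ depend only on $\eps$, and $x\ge1$ is arbitrary.

\begin{theorem}\label{thm:senior}
In \Senior, suppose that packet $u$ arrives in slot $s$, and that $B$ packets are live in that slot, including the new arrivals. Conditioned on the history so far, each of the following holds with probability at least $1-e^{-x}$.
\begin{enumerate}[noitemsep,label=(\roman*)]
\item Every slot $t$ in which $u$ is live satisfies $t-s\le(1+\eps)D[s,t]+C(B+x)$.
\item Packet $u$ makes at most $Cx$ access attempts.
\end{enumerate}
\end{theorem}

Thus no packet starves, even if the adversary floods every later slot and disrupts any fixed fraction of slots below $1/(1+\eps)$. The bound is optimal apart from $\eps$ and $C$: if $B$ packets arrive together and their first $D$ slots are disrupted, their average wait is at least $D+(B-1)/2$.

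Our second protocol gives up the sharp coefficient of $D$ in exchange for speed.

\begin{theorem}\label{thm:fifo}
\Framed satisfies Theorem~\ref{thm:senior} with $C$ in place of $1+\eps$. Moreover, for each fixed slot $s$, the following holds with probability at least $1-e^{-x}$. If some packet that arrived by slot $s$ is live in slot $t$, then
\[
t\;\le\;\max_{1\le r\le s}\bigl(r+(e+\eps)A[r,s]+C\,D[r,t]\bigr)+Cx .
\]
\end{theorem}

Without disruption, the maximum is the first time, from $s$ on, at which a centralized FIFO server with service time $e+\eps$ has finished these packets. The expected additional delay is constant, whatever the load. In particular, the rate of~\cite{CJP} is compatible with seniority.

The same analysis controls throughput under overload. For infinite executions, \cite{BFGY} guarantees good throughput on infinitely many prefixes, and remarks that the start-up time of a large batch rules out a guarantee on every prefix. An additive logarithmic term is enough to account for this.

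\begin{theorem}\label{thm:overload}
Suppose that $A[1,\tau]\ge\tau/e$ for all $\tau$. For each fixed $t$, with probability at least $1-e^{-x}$, the number of packets that \Framed delivers in the first $t$ slots is at least
\[
\frac{t}{e+\eps}-C\bigl(D[1,t]+\ln A[1,t]+x\bigr).
\]
If also $D[1,t]+\ln A[1,t]=o(t)$, then almost surely the throughput of $[1,t]$ is at least $1/(e+\eps)-o(1)$.
\end{theorem}

Both protocols also keep the usual guarantee for finite executions.

\begin{corollary}\label{cor:finite}
If $n$ packets arrive and $D$ slots are disrupted in total, then under either protocol, with probability at least $1-e^{-x}$, at most $C(n+D+x)$ slots contain a live packet.
\end{corollary}

The constants are large, and we do not claim that $1/e$ is the best possible rate. Packets listen in every slot, as in~\cite{BFGY,CJP}. We leave open whether seniority is compatible with the sparse listening of~\cite{BFGKY}.

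\section{Model: A Multiple-Access Channel with Carrier Sensing}\label{sec:model}

Time consists of slots $1,2,\ldots$, whose numbers are unknown to the packets. At the start of each slot, the \defn{adversary} injects any finite number of packets and decides whether to \defn{disrupt} the slot. It knows the whole history and the state of every packet, but not the coin flips for this slot or later ones.

Each packet then decides whether to broadcast. A slot is \defn{empty} if it is undisrupted and nobody broadcasts, and \defn{full} otherwise. If exactly one packet broadcasts in an undisrupted slot, it \defn{succeeds} and leaves at once. The remaining packets learn only whether the slot was empty or full. They have no identifiers or shared randomness, and they know nothing about slots before their arrival.

A packet is \defn{live} from its arrival slot through the slot in which it succeeds. Every broadcast counts as an \defn{access attempt}, and listening is free. The \defn{throughput} of an interval is the fraction of its slots that contain a success.

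\section{Algorithm}\label{sec:algorithm}

Both protocols use the rule in Figure~\ref{fig:rule}. A packet starts to follow the rule when it \defn{enters}, and the rule broadcasts only in slots called \defn{polls}. The parameters are $\eta\in(0,1/4]$ and $w_0\in(0,1]$. Put $\delta=\eta^3/6$, and define
\begin{align*}
f_{\rm full}(\xi)&=\max\{(1-\eta^2)\xi,\;1-(1+\eta-\eta^2)(1-\xi)\},\\
f_{\rm empty}(\xi)&=\min\{(1+\eta)\xi,\;1-\eta(1-\xi)\}.
\end{align*}
Each is an increasing bijection of $[0,1]$, made of two linear pieces that meet at $\xi=1-\eta$. The slopes are
\[
\begin{array}{c|cc}
 & \text{on }[0,1-\eta] & \text{on }[1-\eta,1]\\ \hline
f_{\rm full} & 1-\eta^2 & 1+\eta-\eta^2\\
f_{\rm empty} & 1+\eta & \eta
\end{array}
\]

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
A packet enters with \defn{rank} $\xi=0$ and \defn{weight} $w=w_0$. In each slot:
\begin{itemize}[noitemsep]
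\item If the slot is a poll and $\xi\ge1-\eta$, the packet is \defn{eligible}.
 \begin{itemize}[noitemsep,label=$\circ$]
 \item It broadcasts with probability $w$, and leaves if it succeeds.
 \item If the poll was full, it sets $w\gets(1-\delta)w$. Otherwise it sets $w\gets\min\{2w,w_0\}$.
 \end{itemize}
\item If the slot was a poll, the packet sets $\xi\gets f_{\rm full}(\xi)$ or $\xi\gets f_{\rm empty}(\xi)$ according to the feedback, whether or not it was eligible.
\item At the end of every slot, it sets $\xi\gets\eta^2+(1-\eta^2)\xi$.
\end{itemize}
\end{minipage}}
\caption{The polling rule.}\label{fig:rule}
\end{figure}

In \Senior, packets enter on arrival, every slot is a poll, $w_0=1$, and $\eta=\eps/18$. This is the whole protocol. \Framed is described in Section~\ref{sec:frames}. Arithmetic is exact. With rational parameters, a packet needs a number of bits linear in its age.

\section{Protocol Design}

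Suppose that a few old packets are followed by an enormous crowd. We would like a pointer to the slot where the crowd begins, so that only packets in front of it broadcast. A full slot suggests moving the pointer earlier, and an empty slot suggests moving it later.

The difficulty is that a newcomer does not know where the pointer is. If it assumes that the pointer is at the present, it broadcasts immediately. If it waits for an agreed silence and then everyone starts a new search, a few disruptions may undo a long search that was almost complete.

We instead keep, implicitly, a probability distribution over the slot where the crowd begins. The pointer is a fixed quantile of this distribution. Feedback rescales the mass on the two sides of the pointer, and each new slot receives mass $\eta^2$. A packet's rank is the total mass of the slots after its own. This one number tells the packet which side of the pointer it is on, and its update requires no other information about the distribution. A newcomer knows its rank exactly, since no later slot exists yet.

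Now fix a packet $u$, and pretend that the crowd begins just after it. Noise from younger packets only confirms this hypothesis, however many of them there are. Three things count against it: disruptions, broadcasts by packets at least as old as $u$, and empty polls in which $u$ was eligible. The weights keep the last two rare. Older packets make few broadcasts in total. Each empty poll in which $u$ is eligible doubles its weight, up to the cap, so many such polls would make $u$ succeed. The mass of the hypothesis cannot exceed $1$, so it cannot keep being confirmed, and only persistent disruption can keep $u$ waiting.

\section{Latency Analysis}\label{sec:latency}

This section makes that argument precise. It is deterministic, and applies to any choice of polls on which the packets agree. Proofs appear in Appendix~\ref{app:proofs}. In the lemmas, a packet counts as live only after it has entered.

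\subsection{Ranks}

For $t\ge s$, let $\xi_s(t)$ be the rank, at the start of slot $t$, of a packet that entered in slot $s$. It is determined by the feedback, so it is defined even if no such packet is live.

\begin{lemma}\label{lem:order}
For all $t>s$, we have $\xi_s(t)>\xi_{s+1}(t)$. Moreover, $\xi_s(s+1)-\xi_{s+1}(s+1)=\eta^2$.
\end{lemma}

\begin{definition}
A poll $t>s$ is \defn{$s$-regular} if it is full and $\xi_{s+1}(t)<1-\eta$. Otherwise it is \defn{$s$-irregular}. It is an \defn{$s$-miss} if it is empty and $\xi_s(t)\ge1-\eta$.
\end{definition}

By Lemma~\ref{lem:order}, no packet that entered after $s$ is eligible in an $s$-regular poll. In an $s$-miss, every live packet that entered by $s$ is eligible. The next lemma is the key property of the ranks.

\begin{lemma}\label{lem:gap}
If the interval $(s,s+T]$ contains $G$ $s$-misses, then it contains at most $8\eta T+(3G+4)/\eta^2$ $s$-irregular polls.
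\end{lemma}

\subsection{Polls During a Lifetime}

The \defn{contention} of a set of packets in a poll is the total weight of its eligible members. The contention of a poll is that of all packets. The \defn{level} of a packet is $\log_2(w_0/w)$. It starts at $0$ and rises by at most $2\delta$ per slot. An empty poll changes the level $\ell$ of an eligible packet to $\max\{\ell-1,0\}$.

\begin{lemma}\label{lem:life}
Suppose that a packet enters in slot $s$ and is live in slot $t=s+T$. Consider the packets that entered by $s$. Let $M$ be their total contention, and $Z$ their number of broadcasts, over the polls of $(s,t]$. Then the number of polls in $(s,t]$ is at most
\[
9\eta T+D[s,t]+Z+(6M/w_0+4)/\eta^2 .
\]
\end{lemma}

\section{Analysis of Access Attempts}\label{sec:attempts}

We next bound $M$ and $Z$. The bound must hold from an arbitrary starting state, and must not depend on the other packets.

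\begin{lemma}\label{lem:energy}
Let $r$ be a stopping time. Let $S$ be a finite set of packets, where each packet's membership is determined by the start of slot $r$ or by its entry, whichever is later. Conditioned on the history before $r$, with probability at least $1-e^{-x}$, the total contention of $S$ over all polls from $r$ onward is at most $18(|S|+x)/\delta^2$.
\end{lemma}

To pass between probabilities and counts, we use a standard martingale bound.

\begin{fact}\label{fact:mart}
Let $Y_1,Y_2,\ldots$ be indicator variables, and let $p_i$ be the conditional expectation of $Y_i$ given the past. Each of the following holds with probability at least $1-e^{-x}$, simultaneously for all $j$:
\[
\sum_{i\le j}Y_i\le2\sum_{i\le j}p_i+x,\qquad\qquad
\sum_{i\le j}p_i\le2\sum_{i\le j}Y_i+2x .
\]
\end{fact}

Together with Lemma~\ref{lem:life}, these give Theorem~\ref{thm:senior}.

\section{Frames: Raising the Service Rate}\label{sec:frames}

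Polls select packets from the front of the line, but they deliver those packets slowly. \Framed follows each full poll with a stretch of slotted ALOHA among the selected packets.

\subsection{The Protocol}

Choose $\beta\in(0,1/100]$ with $1/(1/e-6\beta)\le e+\eps/4$. Then choose an integer $m$ that is sufficiently large in terms of $\beta$ and $\eps$. Use the polling rule with $\eta=w_0=m^{-3}$, as follows.

\begin{itemize}[noitemsep]
\item A slot is a poll if the preceding $2m$ slots were all empty. (Slots before slot $1$ count as empty.) A packet enters $2m$ slots after its arrival, so it can recognize all polls from then on.
\item The packets eligible in a full poll are its \defn{participants}. They use the next $m^2$ slots as \defn{data slots}, stopping early if a poll occurs. Nobody broadcasts outside polls and data slots, and only participants broadcast in data slots.
\item In a data slot, a participant broadcasts with probability $\varphi w$, where $w$ is the weight it used in the poll. The multiplier $\varphi$ starts at $2$. The data slots form $m$ \defn{blocks} of length $m$. After each block whose fraction of empty slots is below $1/e-\beta$, participants set $\varphi\gets(1-\beta)\varphi$.
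\end{itemize}

A \defn{frame} consists of a poll and all subsequent slots before the next poll. Put $F=(m+1)^2$. From now on, $O(\cdot)$ hides absolute constants, while $O_m(\cdot)$ hides constants that may depend on the parameters.

\subsection{Individual Frames}

\begin{lemma}\label{lem:length}
An interval that lies within one frame and contains $d$ disrupted slots has length at most $F+2md$.
\end{lemma}

Call a frame \defn{promising} if its poll is full and has contention in $[1/2,\,2\eta^{-7}]$. A promising frame \defn{fails} if it contains no disrupted slot and has fewer than $(1/e-6\beta)F$ successes.

\begin{lemma}\label{lem:frame}
Conditioned on the history through its poll, a promising frame fails with probability at most $\eta$.
\end{lemma}

\subsection{Backlogged Intervals}

We now show that, while there is a backlog, almost all the time is spent in promising frames that serve old packets. Let $N=\eta^{-3}$. Call slot $\tau$ \defn{light} if fewer than $2N$ of its live packets entered before $\tau$, and all of those have level below $2N$ at the start of $\tau$. Slot $1$ is light.

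For the next three lemmas, fix slots $r\le s$. Let $S$ be the set of packets that enter by $s$ and have not left before $r$, and let $n_s$ be the number that enter in slot $s$. Call $t>s$ \defn{relevant} if $r$ is the last light slot in $[1,s]$ and the oldest packet live in slot $t$ entered in slot $s$. Write $T=t-r$. \emph{Each of the three lemmas holds with probability at least $1-e^{-x}$, simultaneously for all relevant $t$.}

\begin{lemma}\label{lem:irregular}
All but $O(\eta T)+O_m(x)$ polls in $(r,t]$ are full and have no eligible packet outside $S$.
\end{lemma}

\begin{lemma}\label{lem:promising}
All but $O(\eta T)+O_m(\ln n_s+x)$ undisrupted polls in $(r,t]$ begin a promising frame whose participants all lie in $S$.
\end{lemma}

\begin{lemma}\label{lem:service}
If $V$ packets of $S$ succeed in $(r,t]$, then
\[
T\le(e+\eps/2)V+O_m\bigl(D[r,t]+\ln n_s+x\bigr).
\]
\end{lemma}

A union bound over $r$ and $s$ then gives the FIFO bound of Theorem~\ref{thm:fifo}, as well as Theorem~\ref{thm:overload}.

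\appendix

\section{Bad-Latency Examples for Earlier Protocols}\label{app:examples}

Consider \textsc{Re-Backoff}. Inject one packet $u$ in slot $1$, disrupt that slot, and inject $n$ packets in slot $2$. All $n+1$ packets become active together and are in the same state from then on. By symmetry, the expected wait of $u$ is at least $n/2$, although $B=D=1$.

A familiar flooding argument does more damage to other protocols. Case (a) below covers~\cite{CJP,BFGKY}. Case (b) covers~\cite{BKKP}, and shows that Theorem~\ref{thm:senior} would be impossible with success-only feedback.

\begin{proposition}
Consider a protocol without a global clock. Suppose that (a) a packet broadcasts in its arrival slot with positive probability, or (b) feedback reveals only whether a slot contained a success. For every $\gamma>0$, some adversary injects a single packet in slot $1$, disrupts at most one slot, and with probability at least $1-\gamma$ prevents every success forever.
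\end{proposition}

\begin{proof}
In case (a), let $a=0$. In case (b), let $a$ be the least number of unsuccessful slots after which a new packet broadcasts with positive probability. If there is no such $a$, nobody ever broadcasts. Otherwise call that probability $p$.

Disrupt slot $a+1$. For each $j\ge1$, inject $k_j$ packets in slot $1+j$, where $\Pr[\mathrm{Bin}(k_j,p)\le1]\le\gamma2^{-j}$. No success occurs through slot $a+1$. For the first success to occur in slot $a+1+j$, at most one of these $k_j$ packets may broadcast in it. A union bound over $j$ finishes the proof.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}

When intersecting a constant number of events of probability at least $1-e^{-x}$, we increase $x$ by a constant. Since $x\ge1$, this changes only the constants in the bounds. We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.

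\subsection*{Ranks and Lifetimes}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Both feedback maps fix $0$, so $\xi_s(s+1)=\eta^2$, while $\xi_{s+1}(s+1)=0$. In every later step, the same strictly increasing map is applied to both ranks.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Follow the gap $\xi_s-\xi_{s+1}$. It equals $\eta^2$ at the start of slot $s+1$ and never exceeds $1$. The last step of every slot multiplies it by $1-\eta^2$. A poll multiplies it by a further factor, which we read from the table of slopes.
\begin{itemize}[noitemsep]
\item In an $s$-regular poll, the factor is at least $1-\eta^2$.
\item In an $s$-miss, it is at least $\eta$.
\item In a full $s$-irregular poll, both ranks are at least $1-\eta$, so it is $1+\eta-\eta^2$.
\item In an empty poll that is not an $s$-miss, both ranks are below $1-\eta$, so it is $1+\eta$.
\end{itemize}
The last two factors are at least $e^{\eta/2}$, because $\eta\le1/4$. If $I$ is the number of $s$-irregular polls, then
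\[
1\ \ge\ \eta^2\,(1-\eta^2)^{2T}\,\eta^{G}\,e^{\eta(I-G)/2}.
\]
Take logarithms, and use $\ln(1-\eta^2)\ge-2\eta^2$ and $\ln(1/\eta)\le1/\eta$. This gives $I-G\le8\eta T+2(G+2)/\eta^2$, which implies the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:life}]
Let $u$ be the packet. It is eligible in each of the $G$ $s$-misses in $(s,t]$. A miss in which its level is at least $1$ lowers that level by $1$, so there are at most $2\delta T$ such misses. In every other miss, $u$ contributes more than $w_0/2$ to $M$. Hence $G\le2\delta T+2M/w_0$.

Since $6\delta/\eta^2=\eta$, Lemma~\ref{lem:gap} bounds the number of $s$-irregular polls by $9\eta T+(6M/w_0+4)/\eta^2$. An $s$-regular poll is full, and no packet that entered after $s$ broadcasts in it. So there are at most $D[s,t]+Z$ of them.
\end{proof}

\subsection*{Access Attempts}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Up to a finite horizon, let $M$ be the total contention of $S$, and let $M_0$ be the part that comes from empty polls. Consider the total weight of the live members of $S$. Each member initially contributes at most $1$. A poll in which $S$ has contention $W$ lowers the total by at least $\delta W$ if it is full, and raises it by at most $W$ if it is empty. The total stays nonnegative, so $\delta(M-M_0)\le|S|+M_0$. Therefore
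\begin{equation}\label{eq:weight}
\delta M\le|S|+2M_0 .
\end{equation}

Now condition on the past and on the adversary's decision for one poll. Let $P_0$ be the probability that the poll is empty, and $P_1$ the probability that a member of $S$ succeeds. Then $P_0\le e^{-W}$ and $P_1\ge WP_0$. Indeed, both probabilities vanish in a disrupted slot, and otherwise an eligible packet of weight $w$ succeeds with probability at least $wP_0$. With $\theta=\delta/4$,
\begin{align*}
\mathrm{E}\exp\bigl(\theta W\mathbf 1_{\text{empty}}-\mathbf 1_{\text{success in }S}\bigr)
&=1+P_0(e^{\theta W}-1)-P_1(1-1/e)\\
&\le1+P_0(e^{\theta W}-1-\theta W)\\
&\le1+\tfrac12\theta^2W^2e^{-W/2}\ \le\ e^{\theta^2W}.
\end{align*}
Thus $\exp(\theta M_0-\theta^2M-\#\{\text{successes in }S\})$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-x}$, we have $M_0\le\theta M+(|S|+x)/\theta$ at every horizon. Substituting in~\eqref{eq:weight} gives
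\[
\delta M/2\le|S|+8(|S|+x)/\delta,
\]
and hence $M\le18(|S|+x)/\delta^2$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:mart}]
Given the past, $\mathrm{E}\,e^{Y_i}\le e^{2p_i}$ and $\mathrm{E}\,e^{-Y_i}\le e^{-p_i/2}$. Apply Ville's inequality to $\exp\sum(Y_i-2p_i)$ and to $\exp\sum(p_i/2-Y_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:senior}]
Apply Lemma~\ref{lem:energy} to the $B$ packets live in slot $s$. Apply Fact~\ref{fact:mart} to their broadcasts, exposing the coins one at a time. With the required probability, the quantities $M$ and $Z$ of Lemma~\ref{lem:life} are $O((B+x)/\delta^2)$ for all $t$. Every slot is a poll, so
\[
(1-9\eta)(t-s)\le D[s,t]+O\bigl(\eta^{-8}(B+x)\bigr).
\]
Part (i) follows from $1/(1-9\eta)=1/(1-\eps/2)\le1+\eps$. The same bound on broadcasts, with $S=\{u\}$, gives part (ii).
\end{proof}

\subsection*{Individual Frames}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
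The poll and the data slots account for at most $1+m^2$ slots. After them, every full slot is disrupted, and $2m$ consecutive empty slots end the frame. So at most $2m(d+1)$ further slots lie in the interval.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Let $W$ be the contention of the poll. Consider an ideal run in which the participants execute all $m^2$ data slots, without disruption or early stopping. For each block, let $\mu=\varphi W$. This is determined at the start of the block, and initially $1\le\mu\le4m^{21}$.

At most $m^2+1$ participants leave, and each has broadcast probability at most $2m^{-3}$. So the conditional mean number of broadcasters in a data slot is within $4/m$ of $\mu$. By the bound of Barbour and Hall~\cite{BH}, a sum of independent indicators with means $p_i$ is within total variation distance $\sum p_i^2/\sum p_i\le\max p_i$ of the Poisson law with the same mean. Also, the distance between two Poisson laws is at most the difference of their means. Hence the conditional probabilities of an empty slot and of a success are within $5/m\le\beta/2$ of $e^{-\mu}$ and $\mu e^{-\mu}$, respectively.

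By Azuma's inequality, except with probability $4m\,e^{-\beta^2m/8}\le\eta$, the fractions of empty and successful slots in every block are within $\beta$ of $e^{-\mu}$ and $\mu e^{-\mu}$. Assume this event.

A block lowers $\varphi$ only if $e^{-\mu}<1/e$, that is, if $\mu>1$. So $\mu\ge1-\beta$ throughout, and at most $1+\ln(4m^{21})/\beta\le\beta m$ blocks lower $\varphi$. Every other block has $e^{-\mu}\ge1/e-2\beta$, so its fraction of successes is at least
\[
(1-\beta)(1/e-2\beta)-\beta\ge1/e-4\beta .
\]
The ideal run therefore has at least $(1/e-5\beta)m^2\ge(1/e-6\beta)F$ successes.

Finally, no block is entirely empty, since $e^{-(1-\beta)}+\beta<1$. Any $2m$ consecutive data slots contain a whole block, so no poll interrupts the data slots. Thus a real frame that uses the same coins and contains no disruption agrees with the ideal run, and does not fail.
\end{proof}

\subsection*{Backlogged Intervals}

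Let $E$ be the number of empty polls in $(r,t]$ whose contention is at least $m$. Any slot is such a poll with conditional probability at most $e^{-m}$. By Fact~\ref{fact:mart}, we may assume that for all $t$,
\begin{equation}\label{eq:loud}
E\le2e^{-m}T+x=O(\eta^4T)+x .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:irregular}]
Let $t'$ be the first slot after $s$ in which fewer than $N$ packets of $S$ are live. Let $M'$ be their total contention from $t'$ onward, or $0$ if there is no such slot. By Lemma~\ref{lem:energy}, we may assume $M'=O_m(x)$. The rest of the proof is deterministic. Fix a relevant $t$.

Cut $(r,s]$ into at most $T/N+1$ \emph{windows} of length at most $N$, and add $(s,t]$ as a last window. In a window $(c,c']$, the words \emph{miss} and \emph{regular} refer to the index $c$, and the \emph{counted} packets are the live packets that entered by $c$. Since $r\le c\le s$, all counted packets lie in $S$. So every regular poll has the property claimed in the lemma. We first bound the total number $G$ of misses.

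Let $\Lambda$ be the largest level of a counted packet, or $0$ if there is none. Since $r$ is light, $\Lambda$ starts below $2N+1$. Within a window, it rises by at most $2\delta$ per slot. At a change of window, the newly counted packets entered during the window just ended, so $\Lambda$ rises by at most $2\delta$ times that window's length. Hence the sum $\Delta$ of all decreases of $\Lambda$ satisfies
\[
\Delta\le2N+1+4\delta T .
\]
In a miss, all counted packets are eligible. Each miss falls under one of four cases.
\begin{enumerate}
\item \emph{$\Lambda\ge1$.} The miss lowers $\Lambda$ by $1$. There are at most $\Delta$ such misses.
\item \emph{$\Lambda<1$, and there are at least $N$ counted packets.} Each has weight above $w_0/2$, so the contention is at least $Nw_0/2\ge m$. There are at most $E$ such misses.
\item \emph{$\Lambda<1$, there are fewer than $N$ counted packets, and the window is not the last.} At most one packet leaves per slot, so the window began with fewer than $2N$ counted packets. Its first slot lies in $(r,s]$ and is not light, so it began with $\Lambda\ge2N$. Thus $\Lambda$ falls by at least $N$ in this window, which has at most $N$ slots. There are at most $\Delta$ such misses in total.
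\item \emph{$\Lambda<1$, there are fewer than $N$ counted packets, and the window is the last.} The miss occurs at or after $t'$. At least one counted packet exists, since $t$ is relevant, so the miss contributes more than $w_0/2$ to $M'$. There are at most $2M'/w_0$ such misses.
\end{enumerate}
With~\eqref{eq:loud}, this gives $G\le2\Delta+E+2M'/w_0=O(\eta^3T)+O_m(x)$. Summing Lemma~\ref{lem:gap} over the windows, the number of irregular polls is at most
\[
8\eta T+\frac{3G+4(T/N+2)}{\eta^2}=O(\eta T)+O_m(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:promising}]
Discard the exceptional polls of Lemma~\ref{lem:irregular}. It remains to count polls whose contention is too low or too high.

An undisrupted poll with contention below $1/2$ is empty with probability at least $1/2$. By Fact~\ref{fact:mart}, the number of such polls is at most $4x$ plus four times the number of empty polls. By Lemma~\ref{lem:irregular}, this is $O(\eta T)+O_m(x)$.

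Split $S$ into the set $S_0$ of packets that entered before $s$ and the set $S_1$ of those that entered in $s$. If a remaining poll has contention above $2\eta^{-7}$, then it is full, and $S_0$ or $S_1$ has contention above $\eta^{-7}$.

When $t$ is relevant, all members of $S_0$ leave during $[r,t-1]$, so $|S_0|\le T$. By Lemma~\ref{lem:energy}, their total contention is $O(\eta^{-6}(T+x))$. It therefore exceeds $\eta^{-7}$ in only $O(\eta(T+x))$ polls.

The live members of $S_1$ have equal ranks, so they are eligible together. Let $W_1$ be their total weight, and let $\Psi=\ln\max\{W_1/(2m),1\}$. Initially $\Psi\le\ln n_s$. An increase of $\Psi$ requires an empty poll in which they are eligible and $W_1>m$. Such a poll is counted by $E$, and raises $\Psi$ by less than $1$. A full poll in which $S_1$ has contention above $\eta^{-7}$ lowers $\Psi$ by at least $\delta$. By~\eqref{eq:loud}, the number of these polls is at most
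\[
(\ln n_s+E)/\delta=O(\eta T)+O_m(\ln n_s+x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:service}]
Apply Fact~\ref{fact:mart} to the successive frames that begin after $r$. By Lemma~\ref{lem:frame}, at most $2\eta T+x$ of those that begin in $(r,t]$ fail.

Call a frame \emph{good} if it lies within $(r,t]$, contains no disruption, is promising, does not fail, and has all its participants in $S$. Let $g$ be the number of good frames. Then $V\ge g(1/e-6\beta)F$, so $gF\le(e+\eps/4)V$.

At most two frames meet $(r,t]$ without lying inside it. By Lemma~\ref{lem:promising}, the number $b$ of frames that meet $(r,t]$ and are not good is at most $D[r,t]+O(\eta T)+O_m(\ln n_s+x)$. Since $\eta F=O(1/m)$, Lemma~\ref{lem:length} gives
\[
T\le F(g+b)+2mD[r,t]\le(e+\eps/4)V+O(T/m)+O_m\bigl(D[r,t]+\ln n_s+x\bigr).
\]
The constant in $O(T/m)$ is absolute. For large enough $m$, moving that term to the left proves the lemma.
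\end{proof}

\subsection*{Queue Emulation and Throughput}

\begin{proof}[Proof of Theorem~\ref{thm:fifo}]
\emph{Attempts.} A packet that has weight $w$ in a poll in which it is eligible has total broadcast probability at most $(1+2m^2)w$ in that frame. It does not broadcast in other frames. Lemma~\ref{lem:energy} with $S=\{u\}$, followed by Fact~\ref{fact:mart}, bounds its attempts by $O_m(x)$.

\emph{Latency.} In the setting of Lemma~\ref{lem:life}, let $P$ be the number of polls in $(s,t]$. Lemma~\ref{lem:length} gives $T\le F(P+1)+2mD[s,t]$. Since $9\eta F\le1/2$, Lemma~\ref{lem:life} yields
\begin{equation}\label{eq:life}
T=O_m\bigl(D[s,t]+M+Z+1\bigr).
\end{equation}
Every packet that contributes to $M$ or $Z$ was among the $B$ packets live when $u$ arrived. So $M+Z=O_m(B+x)$, as in the proof of Theorem~\ref{thm:senior}. The wait before entry adds $2m$ slots.

\emph{The FIFO bound.} Let $s^*$ be the slot fixed in the theorem, and put $s_0=s^*+2m$. For every pair $r\le s\le s_0$, apply Lemma~\ref{lem:service} with $x+1+3\ln(s_0-r+1)$ in place of $x$. The total failure probability is at most $e^{-x-1}\sum_{h\ge1}h\cdot h^{-3}\le e^{-x}$. Assume that no failure occurs.

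Suppose that a packet that entered by $s_0$ is live in a slot $t>s_0$. Let $s\le s_0$ be the entry slot of the oldest live packet, and let $r$ be the last light slot in $[1,s]$. Then $t$ is relevant for this pair, and $s_0-r+1\le T$. A term $O_m(\ln T)$ is at most an arbitrarily small multiple of $T$ plus a constant. Hence
\begin{equation}\label{eq:service}
t-r\le(e+3\eps/4)V+O_m\bigl(D[r,t]+\ln n_s+x\bigr).
\end{equation}
Put $r^*=\max\{r-2m,1\}\le s^*$ and $A=A[r^*,s^*]$. Since $r$ is light, $V\le|S|\le2N+A$. Also $n_s\le A$, so the logarithmic term is at most $\eps A/4+O_m(1)$. Therefore
\[
t\le r^*+(e+\eps)A[r^*,s^*]+O_m\bigl(D[r^*,t]+x\bigr).
\]
For $t\le s_0$, the theorem's inequality holds with $r=s^*$ once $C\ge2m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overload}]
By hypothesis, at least $(\tau-1-2m)/e$ packets enter before slot $\tau$. If all packets that entered before $t$ have left by then, the bound follows.

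Otherwise, use the union bound from the previous proof with $s_0=t-1$ to obtain $r$ and $s$ satisfying~\eqref{eq:service}. Every packet that entered before $r$ has left, since the oldest live packet entered in $s\ge r$. Fewer than $2N$ of these are among the $V$ successes in~\eqref{eq:service}. The number of deliveries is thus at least
\[
\frac{r-1-2m}{e}+V-2N\ \ge\ \frac{t}{e+\eps}-O_m\bigl(D[1,t]+\ln A[1,t]+x\bigr).
\]
For the almost-sure statement, take $x=2\ln t$ and apply the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Regard each packet's lifetime, from entry to success, as an interval. Choose a minimal subfamily of these intervals with the same union. It covers each slot at most twice.

By Lemma~\ref{lem:life} for \Senior, and by~\eqref{eq:life} for \Framed, the length of each lifetime is at most a constant times one plus the disruptions, contention, and poll broadcasts within it. Apply Lemma~\ref{lem:energy} and Fact~\ref{fact:mart} to the set of all packets. With the required probability, the total contention and the number of poll broadcasts are at most a constant times $n+x$. Summing over the subfamily proves the bound. For \Framed, waiting to enter adds at most $2mn$ slots.
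\end{proof}

\end{document}
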